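\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lg}{\mathcal{L}^1_2}
\newcommand{\PR}{\mathsf{Pr}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\may}[2]{\langle #1\rangle_{#2}}

\title{Model-Checking the Order-1, Two-Dimensional $\mu$-Calculus:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many process equivalences are definable in a modal fixpoint logic that speaks about pairs of
processes and has functions of order~1. Lange, Lozes and Vargas Guzm\'an gave a model checking
algorithm for this logic. They sketched a proof that it evaluates a closed formula of size $k$ on
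two transition systems of size at most $n$ in time $\mathcal{O}(n^2\cdot 2^{n^2k^2})$.

We give a short and complete proof of this theorem, for the same algorithm and with the same bound.
It rests on the observation that the arity of a subformula is at most its depth in the syntax tree.
The factor $k^2$ in the exponent then arises as the sum of the first $k$ odd numbers, and $k$ only
needs to bound the height of the formula.
\end{abstract}

\section{Introduction}

A process equivalence says when one state of a transition system may stand in for another. Many
such relations are in use \cite{vG01}, and each calls for a decision procedure. Lange, Lozes and
Vargas Guzm\'an \cite{LLV12} obtain these procedures from a single model checker. They define each
equivalence by a fixed formula in a logic that combines the higher-dimensional $\mu$-calculus
\cite{Otto99} with the higher-order fixpoint logic HFL \cite{VV04}. Their theorem
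\cite[Sect.~5.2]{LLV12} concerns the fragment of order~1 and dimension~2, called $\Lg$ here. It
states that their algorithm $\MC$ evaluates a closed formula of size $k$ on two systems of size at
most $n$ correctly and in time $\mathcal{O}(n^2\cdot 2^{n^2k^2})$.

Two routes to an exponential bound are known. One reduces the problem to HFL by a product
construction \cite[Thm.~8]{BKL22}, then eliminates fixpoints and solves a reachability game
\cite[Sect.~3]{ALS07}. It covers all orders, but it is much longer and does not analyse $\MC$. The
other, which is the closest to ours, is the proof sketch in \cite{LLV12}.\footnote{There is also a
journal version \cite{LLV14}. Our comparison is with the 2012 text; we have not compared with the
proofs in the journal version.} It bounds every arity by $k$, singles out the fixpoint clause as the
most expensive one, and estimates its cost by the number of changes to table entries. A further
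exponent then accounts for nested fixpoints. This leaves two points open. The algorithm recomputes
every entry in every round, whether or not it changes. Moreover, nesting raises the polynomial
factor to a power as well. Multiplying out the estimates of the sketch gives
$(n^2\cdot 2^{2n^2k})^k$, which exceeds the stated bound.

In this paper we replace that analysis by a count with one parameter, the depth $d$ in the syntax
tree. Let $q=2^{n^2}$. A subformula at depth $d$ has arity at most $d$, so a call on it makes at
most $q^{2d+1}$ recursive calls. Hence there are at most
\[
q^{1}\cdot q^{3}\cdots q^{2d-1}\;=\;q^{d^2}
\]
calls at depth $d$. Nested fixpoints need no argument of their own, and the clauses need not be
ranked by cost. The count yields the stated bound even if tables and environments are copied at
every step. It also shows that $k$ may be taken to be the height of the formula.

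The simplification lies in this count. The other ingredients are standard, and we claim no novelty
for them. Correctness is the usual induction with Kleene iteration, as in \cite{LLV12}. The bound on
the number of rounds is the order-1 case of the familiar estimate for the height of a function
lattice, cf.\ \cite[Lemma~3.5]{ALS07}. Multiplying loop lengths along a recursion is the textbook
way to analyse na\"{\i}ve fixpoint iteration. All of this is proved below. The only result we quote
is the Knaster--Tarski Theorem, which is needed to define the semantics.

Sect.~\ref{sec:logic} recalls the logic. Sect.~\ref{sec:mc} contains the algorithm, the theorem and
its proof. Sect.~\ref{sec:concl} discusses the scope of the argument. An appendix repeats the
standard check that the semantics is well defined.

\section{The $\mu$-Calculus of Order 1 and Dimension 2}
\label{sec:logic}

\subsection{Syntax}

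The definitions follow \cite{LLV12}. Types of order at most~1 and formulas are given by
\begin{align*}
\tau \;&::=\; \PR \mid \PR^v\to\tau,\\
\Psi \;&::=\; \top \mid x \mid \neg\Psi \mid \Psi\wedge\Psi \mid \may{a}{i}\Psi \mid
 \lambda x^v{:}\PR.\,\Psi \mid \Psi\;\Psi \mid \mu x{:}\tau.\,\Psi,
\end{align*}
where $v\in\{+,-,0\}$ is a \emph{variance}, $x$ is a variable, $a\in\Act$ is an action and
$i\in\{1,2\}$. A context $\Gamma$ consists of assumptions $x^v{:}\tau$, at most one per variable.
The context $\neg\Gamma$ results from exchanging $x^+$ and $x^-$ for every $x$. The typing rules are
as follows.
\begin{gather*}
\frac{}{\Gamma\vdash\top:\PR}\qquad
\frac{v\in\{+,0\}}{\Gamma,x^v{:}\tau\vdash x:\tau}\qquad
\frac{\neg\Gamma\vdash\Psi:\PR}{\Gamma\vdash\neg\Psi:\PR}\qquad
\frac{\Gamma\vdash\Psi:\PR\quad\Gamma\vdash\Psi':\PR}{\Gamma\vdash\Psi\wedge\Psi':\PR}\\[2mm]
\frac{\Gamma\vdash\Psi:\PR}{\Gamma\vdash\may{a}{i}\Psi:\PR}\qquad
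\frac{\Gamma,x^v{:}\PR\vdash\Psi:\tau}{\Gamma\vdash\lambda x^v{:}\PR.\,\Psi:\PR^v\to\tau}\qquad
\frac{\Gamma,x^+{:}\tau\vdash\Psi:\tau}{\Gamma\vdash\mu x{:}\tau.\,\Psi:\tau}\\[2mm]
\frac{\Gamma\vdash\Psi:\PR^v\to\tau\qquad
      \Gamma\vdash\Psi':\PR\ \text{ if } v\in\{+,0\}\qquad
      \neg\Gamma\vdash\Psi':\PR\ \text{ if } v\in\{-,0\}}{\Gamma\vdash\Psi\;\Psi':\tau}
\end{gather*}
A \emph{closed $\Lg$ formula} is a $\Phi$ with $\emptyset\vdash\Phi:\PR$. All its subformulas have
types of order at most~1, which is the setting in which $\MC$ is defined in
\cite[Sect.~5.2]{LLV12}.

The \emph{arity} of a type, and of a subformula of that type, is the number of its arrows. The
\emph{depth} of a subformula occurrence is its distance from the root of the syntax tree. The
\emph{height} of $\Phi$ is the number of nodes on a longest branch, ignoring type annotations. It is
at most the size of $\Phi$, whether size counts symbols, nodes or distinct subformulas.

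\subsection{Semantics}

Fix two finite labelled transition systems (LTS) $\mathcal{T}_i=(S_i,\Act,\to_i)$, $i=1,2$, with
non-empty state sets, and let $S=S_1\times S_2$. For $T\subseteq S$, let $\pre_{a,i}(T)$ be the set
of pairs that can be moved into $T$ by an $a$-transition of their $i$-th component.

A \emph{table of arity $m$} is a function $F:(2^S)^m\to 2^S$. A table of arity $0$ is a subset of
$S$. For $m>0$ we write $F(T)$ for the table of arity $m-1$ obtained by fixing the first argument.
Tables are ordered by pointwise inclusion $\le$. A type
$\tau=\PR^{v_1}\to\dots\to\PR^{v_m}\to\PR$ denotes the set $\sem{\tau}$ of tables of arity $m$ that
are monotone in the $j$-th argument whenever $v_j=+$, and antitone in it whenever $v_j=-$. This is a
finite lattice under pointwise union and intersection. Its least element is the table $\mathbf{0}$
whose entries are all empty.

An environment $\rho$ \emph{respects} $\Gamma$ if $\rho(x)\in\sem{\tau}$ for all $x^v{:}\tau$ in
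$\Gamma$. For such $\rho$, formulas typed under $\Gamma$ are interpreted by
\begin{align*}
\sem{\top}_\rho&=S, & \sem{\may{a}{i}\Psi}_\rho&=\pre_{a,i}(\sem{\Psi}_\rho),\\
\sem{x}_\rho&=\rho(x), & \sem{\lambda x^v{:}\PR.\,\Psi}_\rho(T)&=\sem{\Psi}_{\rho[x\mapsto T]},\\
\sem{\neg\Psi}_\rho&=S\setminus\sem{\Psi}_\rho, & \sem{\Psi\;\Psi'}_\rho&=\sem{\Psi}_\rho(\sem{\Psi'}_\rho),\\
\sem{\Psi\wedge\Psi'}_\rho&=\sem{\Psi}_\rho\cap\sem{\Psi'}_\rho, &
\sem{\mu x{:}\tau.\,\Psi}_\rho&=\text{the least fixpoint of } g,
\end{align*}
where
\begin{equation}\label{eq:g}
g:\sem{\tau}\to\sem{\tau},\qquad g(F)=\sem{\Psi}_{\rho[x\mapsto F]}.
\end{equation}
The typing rules ensure that $g$ maps $\sem{\tau}$ into itself and is monotone, so the definition
makes sense; see Appendix~\ref{sec:app}.

\section{Model-Checking $\Lg$}
\label{sec:mc}

\subsection{The Algorithm}

Fig.~\ref{fig:mc} shows Algorithm~1 of \cite{LLV12} in our notation, with two misprints corrected.
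The abstraction clause uses the current environment, and the fixpoint clause stores the entry at
$\vec T$ of the returned table. We keep the wasteful repetition of the recursive call for every
$\vec T$. In \cite{LLV12}, a block of consecutive abstractions or applications is handled by a
single clause. This amounts to inlining some of our calls and adds no work, so the theorem below
covers that presentation too.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{\quad}l@{\qquad}l@{\quad}}
\hline
\multicolumn{2}{l}{\textbf{procedure} $\MC(\Theta,\rho)$: \textbf{case} $\Theta$ \textbf{of}}\\
$\top$: & \textbf{return} $S$\\
$x$: & \textbf{return} $\rho(x)$\\
$\neg\Psi$: & \textbf{return} $S\setminus\MC(\Psi,\rho)$\\
$\Psi\wedge\Psi'$: & \textbf{return} $\MC(\Psi,\rho)\cap\MC(\Psi',\rho)$\\
$\may{a}{i}\Psi$: & \textbf{return} $\pre_{a,i}(\MC(\Psi,\rho))$\\
$\lambda x^v{:}\PR.\,\Psi$: & \textbf{for all} $T\subseteq S$ \textbf{do}
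   $F(T)\gets\MC(\Psi,\rho[x\mapsto T])$\\
 & \textbf{return} $F$\\
$\Psi\;\Psi'$: & \textbf{return} $\MC(\Psi,\rho)(\MC(\Psi',\rho))$\\
$\mu x{:}\tau.\,\Psi$: & $m\gets$ the arity of $\tau$; \ $F\gets\mathbf{0}$\\
 & \textbf{repeat}\\
 & \qquad $F'\gets F$\\
 & \qquad \textbf{for all} $\vec T\in(2^S)^m$ \textbf{do}
   $F(\vec T)\gets\MC(\Psi,\rho[x\mapsto F'])(\vec T)$\\
 & \textbf{until} $F=F'$\\
 & \textbf{return} $F$\\
\hline
\end{tabular}
\caption{The model checking algorithm of Lange, Lozes and Vargas Guzm\'an.}
\label{fig:mc}
\end{figure}

Time is measured on a random access machine, with tables stored as plain bit arrays. If the LTS have
at most $n$ states each, then $\pre_{a,i}(T)$ is computed in time $\mathcal{O}(n^3)$ by trying every
successor for every pair.

\subsection{Correctness and Running Time}

\begin{theorem}\label{thm:main}
Let $\Phi$ be a closed $\Lg$ formula of height at most $k$, and let $\mathcal{T}_1,\mathcal{T}_2$
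have at most $n$ states each. Started on $\Phi$ and the empty environment, $\MC$ returns
$\sem{\Phi}$ in time $\mathcal{O}(n^2\cdot 2^{n^2k^2})$. In particular, this holds if $\Phi$ has
size $k$ and both LTS have size at most $n$.
\end{theorem}

\begin{proof}
Let $q=2^{n^2}\ge n^2+1\ge 2$. A table of arity $m$ has at most $q^m$ entries and $n^2q^m$ bits.

\medskip\noindent\emph{One call.}
Let $\Gamma\vdash\Theta:\tau$ with $\tau$ of arity $m$, and let $\rho$ respect $\Gamma$. We show by
induction on $\Theta$ that $\MC(\Theta,\rho)$ returns $\sem{\Theta}_\rho$ and makes at most
$q^{2m+1}$ direct recursive calls. Each clause but the last repeats an equation of the semantics and
makes at most $q$ calls. In the last clause, by the induction hypothesis, each round replaces $F$ by
$g(F)$ for the monotone map $g$ in \eqref{eq:g}. Starting from $\mathbf{0}$, the iterates increase
and stay below every fixpoint of $g$, so the loop can only stop at the least one. Every round that
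does not stop it switches on a bit. Hence it does stop, and the number of calls is at most
\[
(n^2q^m+1)\cdot q^m\;\le\;(n^2+1)\cdot q^{2m}\;\le\;q^{2m+1}.
\]

\noindent\emph{All calls.}
A subformula at depth $d$ has arity at most $d$. Indeed, $\Phi$ has arity $0$, and the only step
down the syntax tree that raises the arity is the one from $\Psi\;\Psi'$ to $\Psi$, which raises it
by one. So a call at depth $d$ makes at most $q^{2d+1}$ calls, all at depth $d+1$. There is one call
at depth $0$, and $d^2+(2d+1)=(d+1)^2$. Thus there are at most $q^{d^2}$ calls at depth $d$, and at
most $\sum_{d<k}q^{d^2}\le 2q^{(k-1)^2}$ calls altogether.

\medskip\noindent\emph{Time.}
All tables have arity less than $k$, and an environment holds fewer than $k$ of them. From one call
or return to the next, $\MC$ computes at most one set $\pre_{a,i}(T)$ and makes a bounded number of
passes over tables, argument tuples and the environment. This takes time
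$\mathcal{O}(n^3+kn^2q^{k-1})$, which is $\mathcal{O}(n^2q^{2k-1})$ because $n\le q$ and $k\le q^k$.
The total time is therefore
\[
\mathcal{O}\big(q^{(k-1)^2}\cdot n^2q^{2k-1}\big)\;=\;\mathcal{O}\big(n^2q^{k^2}\big)
\;=\;\mathcal{O}\big(n^2\cdot2^{n^2k^2}\big).\qedhere
\]
\end{proof}

Fixing the formula gives the consequence that is applied in \cite{LLV12} to trace equivalence and
its variants.

\begin{corollary}
A process equivalence defined by a fixed closed $\Lg$ formula is decidable in time
$2^{\mathcal{O}(n^2)}$ on LTS with at most $n$ states.
\end{corollary}

For this algorithm, the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor as a
function of $n$ and the height.

\begin{example}
Let $\tau$ be the type of arity $m\ge1$ whose variances are all $+$, and consider
\[
\big(\mu x_1{:}\tau\ldots\mu x_m{:}\tau.\;\lambda y_1^+{:}\PR\ldots\lambda y_m^+{:}\PR.\;\top\big)\;
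\underbrace{\top\cdots\top}_{m}.
\]
Its height is $k=3m+1$. On two LTS with exactly $n$ states each, every call on one of the $m$ nested
fixpoint formulas makes $2^{n^2m}$ recursive calls in its first round alone. So $\MC$ makes at least
$2^{n^2m^2}=2^{n^2(k-1)^2/9}$ calls.
\end{example}

\section{Conclusion and Further Work}
\label{sec:concl}

The time bound of \cite{LLV12} follows from counting the calls of $\MC$ level by level, once arity
is bounded by depth. The dimension enters only through $|S|$ and the cost of $\pre_{a,i}$. For any
fixed dimension $r$, the same proof with $q=2^{n^r}$ gives the bound
$\mathcal{O}(n^r\cdot2^{n^rk^2})$ at order~1.

The restriction to order~1 is used in an essential way. At higher orders the argument of an
application may itself be a function, so one step down the syntax tree can raise the arity by more
than one. We leave open whether an equally short count exists there.

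\appendix
\section{Well-Definedness of the Semantics}
\label{sec:app}

The statement of the theorem, here as in \cite{LLV12}, presupposes that the semantics is well
defined. This is standard, cf.\ \cite{VV04} and \cite[Lemma~2.1]{BKLS20}; we include the check to be
self-contained. It uses the Knaster--Tarski Theorem \cite{Tar55}: a monotone self-map $g$ of a
complete lattice has a least fixpoint, and this fixpoint lies below every $F$ with $g(F)\le F$.

Let $\le_+$, $\le_-$ and $\le_0$ stand for $\le$, $\ge$ and $=$. For environments respecting
$\Gamma$, write $\rho\le_\Gamma\rho'$ if $\rho(x)\le_v\rho'(x)$ for all $x^v{:}\tau$ in $\Gamma$.
Note that $\le_{\neg\Gamma}$ is the converse of $\le_\Gamma$. We show by induction on the derivation
of $\Gamma\vdash\Theta:\tau$ that $\sem{\Theta}_\rho$ is defined and lies in $\sem{\tau}$, and that
$\rho\le_\Gamma\rho'$ implies $\sem{\Theta}_\rho\le\sem{\Theta}_{\rho'}$.

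\begin{itemize}
\item For $\top$ and variables this is immediate. Intersection and $\pre_{a,i}$ are monotone. For a
negation, both the passage to $\neg\Gamma$ and complementation reverse the order.

\item For $\lambda x^v{:}\PR.\,\Psi$, the hypothesis gives
$\sem{\Psi}_{\rho[x\mapsto T]}\le\sem{\Psi}_{\rho'[x\mapsto T']}$ whenever $T\le_vT'$. Taking
$\rho'=\rho$ shows that the table has variance $v$ in its first argument, and the other variances
are inherited from $\Psi$. Taking $T'=T$ gives the required inequality.

\item For $\Psi\;\Psi'$ with $\Psi$ of type $\PR^v\to\tau$, let $F,F'$ be the values of $\Psi$ and
$T,T'$ those of $\Psi'$ under $\rho,\rho'$. The premises give $F\le F'$ and $T\le_vT'$. Hence
$F(T)\in\sem{\tau}$ and $F(T)\le F(T')\le F'(T')$.

\item For $\mu x{:}\tau.\,\Psi$, let $g,g'$ be the maps \eqref{eq:g} for $\rho,\rho'$. Since $x$ has
variance $+$, the hypothesis shows that they are monotone self-maps of $\sem{\tau}$ with $g\le g'$
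pointwise. So they have least fixpoints $F,F'\in\sem{\tau}$, and $g(F')\le g'(F')=F'$ yields
$F\le F'$.
\end{itemize}

\end{document}
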